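\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newcommand\E{\mathbb E}
\newcommand\Ew{\mathbb E_{\bm w}}
\renewcommand\P{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\I{\mathbb I}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}

\title{\sf Regret of Bootstrap Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs posteriors can be justified without a model for the data, through their
regret in sequential prediction. We ask whether the same is true of bootstrap
posteriors, which are sampled by minimizing a randomly weighted loss. On every
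sequence of $n$ losses in $[0,1]$ spanning a space of dimension $r$, we show
that the Bayesian bootstrap has regret $O(\sqrt{nr\log 2r})$, with no tuning.
For $N\le n/4$ candidate parameters, its worst-case regret is of order
$\sqrt{Nn}$, up to a factor $\sqrt{\log N}$. Some randomness in the data makes
the dependence on $N$ logarithmic. We consider binary classification over a class
of VC dimension $d$, with iid covariates from an unknown law and labels chosen by
an adaptive adversary. A Dirichlet process prior that attaches random labels to
the observed covariates, with concentration twice the sample size, gives expected
regret $O(\sqrt{dn}\log^{5/2}n)$. This is minimax up to logarithms and takes one
weighted risk minimization per prediction. For dependent data with conditional
densities at most $1/\sigma$ relative to an unknown probability measure, the plain
Bayesian bootstrap has expected regret $O(d\sqrt{n/\sigma}\log^{5/2}n)$ over such
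classes. The upper bounds for arbitrary sequences and for adversarial labels
extend to deep bootstrap generators, at the price of their training errors.
\end{abstract}

\section{Introduction}

A Bayesian who has given up the likelihood may be equally unwilling to assume
that the data are iid. For Gibbs posteriors \citep{bissiri}, this second
concession costs little. Used sequentially on a finite parameter space, with a
bounded loss and a suitable learning rate, they predict almost as well as the best
parameter in hindsight on every sequence of observations \citep{cbl}.

Bootstrap posteriors replace posterior simulation by the minimization of a
randomly weighted loss \citep{rubin,newton,lyddon,fong}. \citet{nie} put them
forward as an alternative to Gibbs posteriors and accelerate them with the
generative sampler of \citet{shin}. Their concentration theorem for the weighted
minimizers requires iid data and a risk that grows quadratically around its
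minimum. The weights themselves are motivated by iid sampling, so it is not clear
that any guarantee should survive without it. The unweighted minimizer, for
instance, has linear regret on a simple alternating sequence.

This paper studies the regret of bootstrap posteriors under three descriptions of
the data. For arbitrary sequences, we bound the regret of the Bayesian bootstrap
through the linear dimension of the losses, and we show that the bound is nearly
attained (Theorem \ref{thm:any} and Proposition \ref{prop:lower}). Our main result
concerns binary classification with iid covariates and adversarial labels
(Theorem \ref{thm:labels}). We take the random-label prior from the classification
example of \citet{nie} and let its concentration grow with the sample size. The
resulting posterior attains the minimax regret over VC classes, up to logarithms.
Finally, we treat general bounded losses and dependent observations with bounded
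conditional densities (Theorem \ref{thm:smooth}).

Predicting with the minimizer of a perturbed loss goes back to \citet{hannan} and
\citet{kalai}. \citet{vanerven} obtain a tuning-free version by perturbing each
candidate's losses independently. Bootstrap weights, in contrast, are shared by all
candidates, which is why one call to an optimizer produces a draw. The closest
precedent is \citet{li}, who use shared Bernoulli weights and prove a bound of
order $N^2\sqrt{n\log n}$ for $N$ candidates. For the Bayesian bootstrap, we place
the worst case between the orders $\sqrt{Nn}$ and $\sqrt{Nn\log N}$.

Learning with iid covariates and adversarial labels was studied by
\citet{lazaric}, who reach the rate $\sqrt{dn}$, up to logarithms, by enumerating a
cover of the class. A risk minimization oracle suffices if one can sample from the
covariate law \citep{rakhlin}. When that law is unknown, the best published
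oracle-efficient bound that we know has order $n^{3/4}$ \citep{wu}, unless the
adversary is restricted to a class of labeling rules \citep{okoroafor}.
Theorem \ref{thm:labels} closes this gap for binary classification, up to
logarithms, in both $n$ and $d$.

Section \ref{sec:setting} describes the posteriors, Section \ref{sec:theory} states
the results and Section \ref{sec:practice} applies them. Proofs are in the Appendix.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\I$ for an
indicator and $\osc(u)=\sup u-\inf u$. The symbol $\Ew$ averages over the weights
only, while $\E$ averages over everything. The letter $C$ denotes a universal
constant that may change between occurrences. We take $n\ge2$, work on standard
Borel spaces and assume that all infima below are measurable.

\section{Setting the Scene}\label{sec:setting}

\subsection{Sequential Prediction with Gibbs Posteriors}
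Observations $z_1,\dots,z_n$ arrive one at a time and are linked to a parameter
$\theta\in\Theta$ through losses $\ell_t(\theta)=\ell(\theta;z_t)$. Before seeing
$z_t$, we report a belief distribution $Q_t$ based on $z_1,\dots,z_{t-1}$. In the
prequential spirit of \citet{dawid}, we judge these reports by the regret
\begin{equation}\label{eq:regret}
R_n=\sum_{t=1}^n\int\ell_t\,dQ_t-\inf_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta).
\end{equation}
The integral is the expected loss of a fresh draw from $Q_t$, made independently of
$z_t$ given the past. If $|\Theta|=N$ and the losses lie in $[0,1]$, the Gibbs
posterior with a uniform prior and learning rate $\sqrt{8\log N/n}$ satisfies
$R_n\le\sqrt{(n/2)\log N}$ on every sequence \citep[Theorem 2.2]{cbl}.

\subsection{Bootstrap Posteriors}
The \emph{Bayesian bootstrap posterior} is the law, given the data, of a minimizer
$\hat\theta_t$ of
\begin{equation}\label{eq:bb}
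L_t(\theta)=\sum_{i<t}w_i\,\ell_i(\theta),\qquad
w_i\stackrel{\mathrm{iid}}{\sim}\mathrm{Exp}(1).
\end{equation}
Normalizing the weights makes them $Dir(1,\dots,1)$ and leaves the minimizers
unchanged. We assume that minimizers exist. Ties may be broken by any measurable
rule that depends on the past data and their weights.

In binary classification, $z=(x,y)$ with $y\in\{-1,1\}$, each $\theta$ is a function
from covariates to $\{-1,1\}$, and $\ell(\theta;x,y)=\I\{\theta(x)\ne y\}$.
Following \citet{fong}, \citet{nie} center a Dirichlet process prior
$DP(\alpha,F_\pi)$ at the product $F_\pi$ of the empirical covariate distribution
and a fair coin for the label. We take $\alpha=2(t-1)$ at time $t$. The resulting
\emph{non-parametric learning (NPL) posterior} is the law of a minimizer
$\hat\theta_t$ of
\begin{equation}\label{eq:npl}
L_t(\theta)=\sum_{i<t}\bigl\{w_i\,\ell(\theta;x_i,y_i)
+w_i^+\ell(\theta;x_i,1)+w_i^-\ell(\theta;x_i,-1)\bigr\},
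\end{equation}
where all the weights are iid $\mathrm{Exp}(1)$. The mean of the two prior terms
does not depend on $\theta$, so this prior favors no classifier on average.

\subsection{Deep Bootstrap Posteriors}
A deep bootstrap sampler replaces $\hat\theta_t$ by $G_t(\bm w)\in\Theta$, where the
generator $G_t$ is trained on $z_1,\dots,z_{t-1}$ to make $\Ew L_t(G_t(\bm w))$ small
\citep{shin,nie}. Then $Q_t$ is the law of $G_t(\bm w)$. We allow any measurable
generator and summarize it by its training error
\begin{equation}\label{eq:gap}
\epsilon_t=\Ew\bigl[L_t(G_t(\bm w))-\inf L_t\bigr].
\end{equation}
The exact bootstrap is the case $G_t=\hat\theta_t$, for which $\epsilon_t=0$.

\section{Theory}\label{sec:theory}

\subsection{Arbitrary Sequences}
The weights create noise only in directions that earlier losses have explored. A new
loss therefore moves the posterior little if it is a combination of earlier losses
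with small coefficients. In a space of finite dimension, this must happen most of
the time.

\begin{thm}\label{thm:any}
Let $\ell_1,\dots,\ell_n$ be any bounded functions on $\Theta$ whose span, modulo
constants, has dimension at most $r\ge1$. Consider the objective \eqref{eq:bb}.
\begin{itemize}
\item[(a)] For any generators,
\[
R_n\le C\Bigl(r\log(2r)\sum_{t=1}^n\osc(\ell_t)^2\Bigr)^{1/2}+\sum_{t=1}^n\epsilon_t .
\]
\item[(b)] If the losses lie in $[0,1]$, the exact Bayesian bootstrap also satisfies
\[
R_n\le C\Bigl(r\log n\sum_{t=1}^n\Var_{Q_t}(\ell_t)\Bigr)^{1/2}+Cr\log n .
\]
\end{itemize}
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:any}.

\medskip
The procedure uses no knowledge of $n$, $r$ or the scale of the losses. Part (b)
has the form of the bounds that \citet{derooij} obtain by adapting a learning
rate, with $r\log n$ in place of $\log N$. For $N$ candidates we may take $r=N-1$,
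and the polynomial dependence on $N$ cannot be avoided.

\begin{prop}\label{prop:lower}
Let $\Theta=[N]$ with $N\ge2$, and let $n\ge4(N-1)$. There is a sequence of losses in
$\{0,\frac12,1\}$ on which the exact Bayesian bootstrap has
$R_n\ge\sqrt{(N-1)n}/20$, whatever the rule for breaking ties.
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app:lower}.

\begin{rem}[Comparison with the minimax rate]\label{rem:minimax}
Take $\Theta=\{-1,1\}^r$ with $r\le n$, covariates uniform on $[r]$ and independent
fair labels. Every procedure has expected loss $n/2$, while the best classifier
improves on this by order $\sqrt{rn}$. Over problems of dimension $r$, the Bayesian
bootstrap is thus minimax up to a factor $\sqrt{\log 2r}$. Over $N$ unrelated
candidates, however, it can be far worse than a tuned Gibbs posterior.
\end{rem}

\subsection{Adversarial Labels}
Some obstruction of this kind is to be expected, since an optimization oracle does
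not make adversarial prediction efficient in general \citep{hazan}. Our main result
shows that iid covariates and the random-label prior remove it.

\begin{thm}\label{thm:labels}
Consider binary classification with the objective \eqref{eq:npl}. Assume that:
\begin{itemize}
\item[(1)] (Random covariates) Each $x_t$ has the same unknown law $\mu$ and is
independent of $z_1,\dots,z_{t-1}$.
\item[(2)] (Arbitrary labels) The conditional law of $y_t$ given
$(z_1,\dots,z_{t-1},x_t)$ is unrestricted.
\end{itemize}
If $|\Theta|\le N$ with $N\ge2$, then for any generators
\[
\E R_n\le C\sqrt{n\log N}\,\log^2n+\sum_{t=1}^n\E\epsilon_t .
\]
If $\Theta$ has VC dimension $d\ge1$, then for any generators
\[
\E R_n\le C\sqrt{dn}\,\log^{5/2}n+\sum_{t=1}^n\E\epsilon_t .
\]
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:labels}.

\medskip
The example in Remark \ref{rem:minimax} shows that the rate $\sqrt{dn}$ cannot be
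improved for $d\le n$. The regret is governed by the region of covariates on which
near-minimizers of $L_t$ disagree. The noise ensures that this region contains few
of the observed covariates. The difficulty is to conclude that it also has small
$\mu$-measure. The region depends on all the labels, and later labels may encode
earlier covariates, so the observations are not exchangeable.

This is where the prior helps. For any fixed classifier, about a quarter of the
observations have a net weight that opposes it whatever their labels are. We show
that the region can be reconstructed without looking at those of them that lie
outside it, and from only the labels that lie inside it. The unused observations
then serve as a test set. The argument is a form of sample compression
\citep{littlestone}, which \citet{wiener} applied to disagreement regions in the
noiseless iid case.

\subsection{Dependent Observations}
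We return to the plain Bayesian bootstrap and allow the entire observation to depend
on the past.

\begin{thm}\label{thm:smooth}
Consider the exact Bayesian bootstrap \eqref{eq:bb}. Assume that:
\begin{itemize}
\item[(1)] (Bounded loss) $0\le\ell(\theta;z)\le1$ for all $\theta$ and $z$.
\item[(2)] (Smoothness) For some unknown probability measure $\mu$ and
$\sigma\in(0,1]$, the conditional law of each $z_t$ given $z_1,\dots,z_{t-1}$ has a
$\mu$-density bounded by $1/\sigma$.
\end{itemize}
If each function $\ell(\theta;\cdot)$ is within $1/n$, in the supremum norm, of one
of $N\ge2$ fixed members of the loss class, then
\[
\E R_n\le C\bigl(\log N+\sqrt{\log N}\,\log n\bigr)\sqrt{\frac{n\log n}{\sigma}} .
\]
If instead the loss class is $\{0,1\}$-valued with VC dimension $d\ge1$, then
$\E R_n\le Cd\sqrt{n/\sigma}\,\log^{5/2}n$.
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:smooth}.

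\begin{rem}[Relation to smoothed online learning]
The oracle-efficient methods of \citet{block22} and \citet{haghtalab22} sample from
$\mu$. \citet{block24} dispense with $\mu$ for well-specified regression.
\citet{blanchard} handles arbitrary labels and unknown $\mu$ at the optimal rate
$\sqrt{dn/\sigma}$, up to logarithms, by constructing covers of the class. Our bound
is larger by a factor $\sqrt d$. We recall an announcement of the rate
$d\sqrt{n/\sigma}$ for a Gaussian-perturbed minimizer on binary classes, although we
cannot give a verified reference, and we claim no priority for that rate. The point
of Theorem \ref{thm:smooth} is that it covers the unmodified Bayesian bootstrap and
general bounded losses. Its positive weights preserve convexity of the objective.
\end{rem}

\section{Sequential Bootstrap in Bayesian Practice}\label{sec:practice}

\subsection{Bayesian Classification}
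To sample from \eqref{eq:npl}, compute $v_i=y_iw_i+w_i^+-w_i^-$ and minimize the
misclassification error with labels $\sign(v_i)$ and weights $|v_i|$. The predictor in
Theorem \ref{thm:labels} therefore makes one oracle call on $t-1$ points at time $t$
and returns a member of $\Theta$. It needs no knowledge of $\mu$, $d$ or $n$.

\subsection{Support Vector Machines and LAD Regression}
Consider the hinge and absolute deviation losses used by \citet{nie}, without a
penalty. Suppose that the parameter, the covariates in $\R^p$ and the response range
over Euclidean balls of fixed radius. After rescaling, the losses lie in $[0,1]$ and
are Lipschitz in the parameter, so that $\log N=O(p\log n)$. For smooth data,
Theorem \ref{thm:smooth} gives $\E R_n=O(p\sqrt{n/\sigma}\log^2n)$, with no
stationarity or margin condition. For the hinge loss only the covariates need to be
smooth, because any law of a binary label has density at most $2$ relative to a fair
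coin.

\subsection{Model Averaging}
Let $\Theta$ index $N$ forecasters, and predict with their average under the exact
Bayesian bootstrap posterior. Suppose that the loss lies in $[0,1]$ and is
$\eta$-exp-concave in the forecast, with $0<\eta\le1$. The second derivative of
$s\mapsto\log\int e^{-s\ell_t}dQ_t$ is at least $e^{-1}\Var_{Q_t}(\ell_t)$ on $[0,1]$.
Hence the averaged forecast has loss at most
\[
-\frac1\eta\log\int e^{-\eta\ell_t}dQ_t\le\int\ell_t\,dQ_t-\frac\eta6\Var_{Q_t}(\ell_t).
\]
By Theorem \ref{thm:any}(b), its regret is at most $CN\log(n)/\eta$ on every sequence,
although $\eta$ is never used.

\section{Discussion}
Bootstrap posteriors have predictive guarantees well outside the iid setting that
motivates them. For binary classification with iid covariates, the random-label prior
makes them nearly minimax against arbitrary labels.

Several questions remain. We do not know whether the factor $\sqrt{\log 2r}$ in
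Theorem \ref{thm:any} or the extra $\sqrt d$ in Theorem \ref{thm:smooth} is necessary.
Theorem \ref{thm:labels} does not cover the fixed concentration $\alpha=1$ used in the
experiments of \citet{nie}. Our bounds for generators take the training errors as
given, and they do not cover subgroup weights.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2014)]{abernethy} Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. \emph{COLT}.
\bibitem[Bissiri et al.(2016)]{bissiri} Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.
\bibitem[Blanchard(2025)]{blanchard} Blanchard, M. (2025). Agnostic smoothed online learning. \emph{STOC}.
\bibitem[Block et al.(2022)]{block22} Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. \emph{COLT}.
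\bibitem[Block et al.(2024)]{block24} Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. \emph{COLT}.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Dawid(1984)]{dawid} Dawid, A. P. (1984). Statistical theory: the prequential approach. \emph{J. R. Stat. Soc. A} 147, 278--292.
\bibitem[de Rooij et al.(2014)]{derooij} de Rooij, S., van Erven, T., Gr\"unwald, P. and Koolen, W. (2014). Follow the leader if you can, hedge if you must. \emph{J. Mach. Learn. Res.} 15, 1281--1316.
\bibitem[Fong et al.(2019)]{fong} Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. \emph{ICML}.
\bibitem[Haghtalab et al.(2021)]{haghtalab21} Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.
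\bibitem[Haghtalab et al.(2022)]{haghtalab22} Haghtalab, N., Han, Y., Shetty, A. and Yang, K. (2022). Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}.
\bibitem[Hannan(1957)]{hannan} Hannan, J. (1957). Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games} 3, 97--139.
\bibitem[Hazan and Koren(2016)]{hazan} Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. \emph{STOC}.
\bibitem[Kalai and Vempala(2005)]{kalai} Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 291--307.
\bibitem[Lazaric and Munos(2012)]{lazaric} Lazaric, A. and Munos, R. (2012). Learning with stochastic inputs and adversarial outputs. \emph{J. Comput. Syst. Sci.} 78, 1516--1537.
\bibitem[Li and Tewari(2018)]{li} Li, Z. and Tewari, A. (2018). Sampled fictitious play is Hannan consistent. \emph{Games Econ. Behav.} 109, 401--412.
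\bibitem[Littlestone and Warmuth(1986)]{littlestone} Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.
\bibitem[Lyddon et al.(2019)]{lyddon} Lyddon, S., Holmes, C. and Walker, S. (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106, 465--478.
\bibitem[Newton and Raftery(1994)]{newton} Newton, M. and Raftery, A. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{J. R. Stat. Soc. B} 56, 3--48.
\bibitem[Nie and Ro\v{c}kov\'a(2022)]{nie} Nie, L. and Ro\v{c}kov\'a, V. (2022). Deep bootstrap for Bayesian inference. arXiv:2205.15374.
\bibitem[Okoroafor et al.(2026)]{okoroafor} Okoroafor, P., Kleinberg, R. and Kim, M. P. (2026). Oracle-efficient hybrid learning with constrained adversaries. Preprint.
\bibitem[Rakhlin et al.(2012)]{rakhlin} Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. \emph{NeurIPS}.
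\bibitem[Rubin(1981)]{rubin} Rubin, D. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.
\bibitem[Shin et al.(2020)]{shin} Shin, M., Wang, S. and Liu, J. S. (2020). Generative multiple-purpose sampler for weighted M-estimation. arXiv:2006.00767.
\bibitem[Srebro et al.(2010)]{srebro} Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{NeurIPS}.
\bibitem[van Erven et al.(2014)]{vanerven} van Erven, T., Kot{\l}owski, W. and Warmuth, M. (2014). Follow the leader with dropout perturbations. \emph{COLT}.
\bibitem[Wiener et al.(2015)]{wiener} Wiener, Y., Hanneke, S. and El-Yaniv, R. (2015). A compression technique for analyzing disagreement-based active learning. \emph{J. Mach. Learn. Res.} 16, 713--745.
\bibitem[Wu et al.(2024)]{wu} Wu, C., Sima, J. and Szpankowski, W. (2024). Oracle-efficient hybrid online learning with unknown distribution. \emph{COLT}.
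\bibitem[Xie et al.(2023)]{xie} Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. \emph{ICLR}.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}
For a bounded function $u$ on $\Theta$, define
\[
b_t(u)=(L_t+u)(\hat\theta_t)-\inf(L_t+u).
\]
The map $b_t$ is convex, is unchanged by adding a constant to $u$, and satisfies
$0\le b_t(u)\le\osc(u)$. The first lemma is a version of the usual potential argument
for perturbed minimizers \citep{abernethy}.

\begin{lem}\label{lem:regret}
Let $Y_t=L_{t+1}-L_t$ under either \eqref{eq:bb} or \eqref{eq:npl}. For every data sequence,
\[
R_n\le\sum_{t=1}^n\bigl\{\Ew b_t(Y_t)+\Ew b_t(-\ell_t)+\epsilon_t\bigr\}.
\]
For the exact bootstrap, the last two terms in braces can be omitted.
\end{lem}
\begin{proof}
Only the marginal laws $Q_t$ enter \eqref{eq:regret}, so we may use one sequence of
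weights for all $t$. For fixed data, $Y_t$ is independent of $\hat\theta_t$ and has
mean $\ell_t+c$, with $c=0$ for \eqref{eq:bb} and $c=1$ for \eqref{eq:npl}. Thus
\[
\Ew\inf L_{t+1}-\Ew\inf L_t=\Ew\ell_t(\hat\theta_t)+c-\Ew b_t(Y_t).
\]
Sum over $t$, using $L_1=0$ and $\Ew\inf L_{n+1}\le\inf\sum_t\ell_t+nc$. This proves the
exact case. For a generator, the inequality $\inf(L_t-\ell_t)\le(L_t-\ell_t)(G_t)$ gives
$\ell_t(G_t)\le\ell_t(\hat\theta_t)+b_t(-\ell_t)+L_t(G_t)-\inf L_t$.
\end{proof}

The second lemma reduces VC classes to finite ones. Its rejection step is the coupling
used by \citet{haghtalab21} and \citet{block22}.

\begin{lem}\label{lem:pool}
Assume either the conditions of Theorem \ref{thm:labels}, or smoothness with
$\sigma\ge1/n$. There are a random pool of at most $Cn^7$ points and a sequence
$(z_t')$ whose law is within $2/n$ of that of $(z_t)$ in total variation, with the
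following property given the pool. In the first case, $(z_t')$ satisfies the conditions
of Theorem \ref{thm:labels} with a covariate law supported on the pool. In the second,
it is smooth with parameter $1/\lceil2\sigma^{-1}\log n\rceil$ relative to a law
supported on the pool.
\end{lem}
\begin{proof}
In the smooth case, put $K=\lceil2\sigma^{-1}\log n\rceil$ and let $p_t\le1/\sigma$ be
the conditional density of $z_t$. At time $t$, draw $K$ proposals from $\mu$ and accept
a proposal $z$ with probability $\sigma p_t(z)$. Output the first accepted proposal, or
the first proposal if none is accepted. This changes the law of the sequence by at most
$n(1-\sigma)^K\le1/n$.

Now draw a pool of $m=n^3K^2$ iid points from $\mu$, and take the proposals from the
pool at independent uniform indices. With probability at least $1-1/n$ no index is
repeated, and on that event the proposals are iid from $\mu$. Given the pool and the
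past, $z_t'$ is one of $K$ fresh draws from the empirical measure of the pool. Its
density relative to that measure is therefore at most $K$.

In the first case, use $K=1$ and no rejection for the covariates. Generate the labels
from their original conditional laws.
\end{proof}

By Sauer's lemma, a class of VC dimension $d\ge1$ has at most $N$ distinct restrictions
to the pool, where $\log N\le Cd\log n$. Passing from $(z_t)$ to $(z_t')$ changes the
expectation of any statistic bounded by $2n$ in absolute value by at most $C$.

\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}
The data are fixed throughout. Let $\mathcal V$ be the span of the losses modulo
constants, and put $S=\sum_t\osc(\ell_t)^2$. We may assume that $S>0$ and
$\dim\mathcal V=r$. By John's theorem, $\mathcal V$ has an inner product whose norm
satisfies $\osc(u)\le|u|\le\sqrt r\,\osc(u)$. Replace $\Theta$ by the compact closure of
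$\{(\ell_1(\theta),\dots,\ell_n(\theta))\}$ in $\R^n$. We can then extend
$\hat\theta_t(\bm w)$ to a measurable minimizer for all $\bm w\in\R^{t-1}$.

\paragraph{Step 1: a smooth component of the weights.}
Let $p(w)=\frac{27}2w^2e^{-3w}\I\{w>0\}$ be the $Gamma(3,3)$ density. Since
$p(w)/2\le e^{-w}$, the exponential law is an equal mixture of $p$ and another law. Let
$I\subset[n]$ index the weights drawn from $p$. Write $B_t(u)$ for the conditional
expectation of $b_t(u)$ given $I_t=I\cap[t-1]$. Write $\sd_t(u)$ for the corresponding
conditional standard deviation of $u(\hat\theta_t)$.

Suppose that $u=\sum_{i\in I_t}a_i\ell_i$, and set $a_i=0$ outside $I_t$. Then $L_t+u$ is
the objective at the weights $\bm w+\bm a$, so
\[
b_t(u)\le u(\hat\theta_t(\bm w))-u(\hat\theta_t(\bm w+\bm a)).
\]
Let $f$ and $f_{\bm a}$ be the conditional densities of $\bm w$ and $\bm w+\bm a$, and put
$h=\|\sqrt f-\sqrt{f_{\bm a}}\|_{L^2}$. We have $\int\{(\sqrt p)'\}^2=9/4$, and squared
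Hellinger distance is subadditive over products. Hence $h\le\frac32\|\bm a\|$. Total
variation is at most $h$, which gives the first inequality below. For the second, center
$u(\hat\theta_t)$ under $f$, write
$f-f_{\bm a}=2\sqrt f(\sqrt f-\sqrt{f_{\bm a}})-(\sqrt f-\sqrt{f_{\bm a}})^2$ and apply
Cauchy--Schwarz:
\begin{align}
B_t(u)&\le\tfrac32\|\bm a\|\osc(u),\label{eq:shift1}\\
B_t(u)&\le3\|\bm a\|\sd_t(u)+\tfrac94\|\bm a\|^2\osc(u).\label{eq:shift2}
\end{align}

\paragraph{Step 2: representing the new loss.}
Let $A_t=\sum_{i\in I_t}\ell_i\otimes\ell_i$. For $\rho>0$, put
$\beta=(A_t+\rho^2)^{-1}\ell_t$ and $\lambda_t(\rho)^2=\langle\ell_t,\beta\rangle$. With
$a_i=\langle\ell_i,\beta\rangle$, we have $\ell_t=\sum_{i\in I_t}a_i\ell_i+\rho^2\beta$ and
$\|\bm a\|^2+\rho^2|\beta|^2=\lambda_t(\rho)^2$. We may also choose $\bm a=\bm 0$. Thus, for
$\kappa_t(\rho)=\min\{\lambda_t(\rho),\osc(\ell_t)/\rho\}$, there is a decomposition
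\begin{equation}\label{eq:decomp}
\ell_t=u_\rho+v_\rho,\quad u_\rho=\sum_{i\in I_t}a_i\ell_i,\quad
\|\bm a\|\le\kappa_t(\rho),\quad\osc(v_\rho)\le\rho\,\kappa_t(\rho).
\end{equation}
The function $\kappa_t$ is non-increasing and tends to $0$ at infinity. Put
$\bar\kappa_t=\min\{1,\kappa_t\}$.

When $t\in I$, passing from $A_t$ to $A_{t+1}$ multiplies $\det(A_t+\rho^2)$ by
$1+\lambda_t(\rho)^2$. Also $\operatorname{tr}A_{n+1}\le rS$ and $\min\{1,x\}\le2\log(1+x)$.
Therefore $\sum_{t\in I}\bar\kappa_t(\rho)^2\le2r\log(1+S/\rho^2)$. The event $\{t\in I\}$
has probability $1/2$ and is independent of $I_t$, so
\begin{equation}\label{eq:leverage}
\E\sum_{t=1}^n\bar\kappa_t(\rho)^2\le\min\bigl\{S/\rho^2,\ 4r\log(1+S/\rho^2)\bigr\}.
\end{equation}

\paragraph{Step 3: proof of (a).}
Let $\rho_0^2=S/(r\log2r)$. For $j\in\mathbb Z$, put $\rho_j=4^j\rho_0$ and
$\pi_j=2^{-|j|}/6$, so that $\sum_j\pi_j=1/2$. For any $J$,
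\[
\ell_t=v_{\rho_J}+\sum_{j\ge J}(u_{\rho_j}-u_{\rho_{j+1}}).
\]
The $j$th summand has coefficient norm at most $2\kappa_t(\rho_j)$. It equals
$v_{\rho_{j+1}}-v_{\rho_j}$, so its oscillation is at most $5\rho_j\kappa_t(\rho_j)$. Apply
convexity of $B_t$ with weight $1/2$ on the first term, weight $\pi_j$ on the $j$th summand
and the remaining weight on $0$. By \eqref{eq:shift1}, for every real $c$,
\[
B_t(c\ell_t)\le|c|\rho_J\kappa_t(\rho_J)+15c^2\sum_{j\ge J}\rho_j\kappa_t(\rho_j)^2/\pi_j .
\]
Take the smallest $J$ with $\kappa_t(\rho_J)\le1$, or let $J\to-\infty$ if there is no
smallest one. In the former case
$\rho_J\kappa_t(\rho_J)\le4\rho_{J-1}\bar\kappa_t(\rho_{J-1})^2$. In both cases
\[
B_t(c\ell_t)\le C(|c|+c^2)\sum_{j\in\mathbb Z}2^{|j|}\rho_j\bar\kappa_t(\rho_j)^2 .
\]
We use this with $c=-1$ and with $c=w_t$, which is independent of the earlier weights and
of $I_t$. Lemma \ref{lem:regret} and \eqref{eq:leverage} give
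\[
R_n-\sum_t\epsilon_t\le C\frac S{\rho_0}\sum_{j\ge0}2^{-j}
+Cr\rho_0\sum_{j\ge1}2^{-j}\log(1+16^jr\log2r)\le C\sqrt{Sr\log2r}.
\]

\paragraph{Step 4: proof of (b).}
Use \eqref{eq:decomp} with $\rho=1/n$, and omit $\rho$ from the notation. If $\kappa_t\le1$,
then $\osc(v)\le1/n$, $\osc(u)\le2$ and $\sd_t(u)\le\sd_t(\ell_t)+1/n$. Convexity gives
$B_t(c\ell_t)\le\frac12B_t(2cu)+|c|/n$, to which we apply \eqref{eq:shift2}. If $\kappa_t>1$,
we use $B_t(c\ell_t)\le|c|$. Averaging over $c=w_t$,
\[
\Ew b_t(Y_t)\le C\,\E\bigl[\bar\kappa_t\sd_t(\ell_t)+\bar\kappa_t^2+1/n\bigr].
\]
We have $\E\sd_t(\ell_t)^2\le\Var_{Q_t}(\ell_t)$, and $\E\sum_t\bar\kappa_t^2\le Cr\log n$ by
\eqref{eq:leverage}. Cauchy--Schwarz and Lemma \ref{lem:regret} complete the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Let $m=\lfloor n/(2N-2)\rfloor\ge2$. There are $N-1$ phases, each made of $m$ pairs of rounds.
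In phase $j$, candidates below $j$ have loss $1$ and candidates above $j$ have loss $1/2$.
Candidate $j$ has loss $0$ and then $1$ in each pair. In any remaining rounds, all losses are
$1/2$. Candidate $N$ has total loss $1$ in every pair.

Candidates $j,\dots,N$ are tied when phase $j$ starts. Whenever $L_t(j)<L_t(N)$, the draw has
loss at least $\ell_t(j)$. Whenever $L_t(j)>L_t(N)$, it has loss at least $1/2$. In particular,
the first pair costs at least $1$.

After $k\ge1$ complete pairs, the event $L_t(j)<L_t(N)$ has probability $1/2$. One round later,
it is the event that a $Gamma(k+1,1)$ variable exceeds an independent $Gamma(k,1)$ vari able.
By merging two Poisson processes, this has probability
\[
\P\{\mathrm{Bin}(2k,\tfrac12)\ge k\}=\frac12+\frac12\binom{2k}k4^{-k}\ge\frac12+\frac1{4\sqrt k}.
\]
The pair thus has expected loss at least $1+1/(8\sqrt k)$. Summing gives
$R_n\ge(N-1)\sqrt{m-1}/8$. Finally, $m-1\ge(m+1)/3\ge n/(6N-6)$. \qed

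\subsection{Proof of Theorem \ref{thm:labels}}\label{app:labels}
Put $\xi_i=w_i^+-w_i^-$, which has density $\frac12e^{-|\xi|}$, and $v_i=y_iw_i+\xi_i$. Up to an
additive constant, $L_t(\theta)=-\frac12\sum_{i<t}v_i\theta(x_i)$. Therefore
\begin{equation}\label{eq:flip}
L_t(\theta')-L_t(\theta)=\sum_{i<t}\theta(x_i)v_i\,\I\{\theta'(x_i)\ne\theta(x_i)\}.
\end{equation}

\paragraph{Step 1: the cost of changing a prediction.}
Define
\[
\Delta_t(x)=\inf\{L_t(\theta)-L_t(\hat\theta_t):\theta(x)\ne\hat\theta_t(x)\}\in[0,\infty].
\]
This does not depend on the rule for ties. A finite infimum is attained, because $L_t$ takes
finitely many values. If $u$ depends on $\theta$ only through $\theta(x)$, then
$b_t(u)\le(\osc(u)-\Delta_t(x))_+$. We have $\osc(\ell_t)\le1$ and
$\osc(Y_t)\le w_t+|\xi_t|$, which is a $Gamma(2,1)$ variable independent of $\Delta_t(x_t)$. Let
\[
\varphi(g)=\E(w_t+|\xi_t|-g)_+=(2+g)e^{-g},\qquad\varphi(\infty)=0 .
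\]
Since $(1-g)_+\le\varphi(g)$, Lemma \ref{lem:regret} yields
\begin{equation}\label{eq:phi}
R_n\le2\sum_{t=1}^n\Ew\varphi(\Delta_t(x_t))+\sum_{t=1}^n\epsilon_t .
\end{equation}
In Steps 2 and 3, we assume that $|\Theta|\le N$ and fix $t\ge2$. We write $k=t-1$,
$H=\log N$ and $\Delta=\Delta_t$.

\paragraph{Step 2: the observed covariates.}
We claim that, for every data set,
\begin{equation}\label{eq:old}
\sum_{i=1}^k\Ew\varphi(\Delta(x_i))\le C\log n\,\bigl(\sqrt{kH}+H\bigr).
\end{equation}
If all classifiers agree at $x_i$, then $\varphi(\Delta(x_i))=0$ and
$\Ew\xi_i\hat\theta_t(x_i)=0$. Otherwise, condition on all weights except $(w_i^+,w_i^-)$, and
denote the conditional expectation by $\E_i$. Minimizing $L_t$ separately over $\theta(x_i)=1$
and $\theta(x_i)=-1$ gives a threshold $\tau$, not depending on $\xi_i$, such that almost surely
\[
\hat\theta_t(x_i)=\sign(\xi_i-\tau),\qquad\Delta(x_i)=|\xi_i-\tau|.
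\]
Direct integration shows that
\[
\E_i\,\xi_i\hat\theta_t(x_i)=(1+|\tau|)e^{-|\tau|},\qquad
\E_i\,\varphi(\Delta(x_i))=\tfrac14(5+5|\tau|+\tau^2)e^{-|\tau|}.
\]
Separating the cases $|\tau|\le2\log n$ and $|\tau|>2\log n$, we obtain
\[
\E_i\,\varphi(\Delta(x_i))\le C\log n\;\E_i\,\xi_i\hat\theta_t(x_i)+C/n .
\]
For $0<a\le1/2$ we have $\E e^{\pm a\xi_i}\le e^{2a^2}$, and hence
$\Ew\max_\theta\sum_i\xi_i\theta(x_i)\le H/a+2ak$. Summing over $i$ and optimizing $a$ proves
\eqref{eq:old}.

\paragraph{Step 3: a new covariate.}
Fix $g\ge0$ and let $U_g=\{i\in[k]:\Delta(x_i)\le g\}$. We claim that
\begin{equation}\label{eq:new}
\E\,\mu\{x:\Delta(x)\le g\}\le\frac Ck\bigl(H+\log n\;\E|U_g|\bigr).
\end{equation}

First fix a non-random triple $(\theta,U,\bm s)$ with $\theta\in\Theta$, $U\subset[k]$ and
$\bm s\in\{-1,1\}^U$. Put
\[
\tilde\xi_i=\theta(x_i)\xi_i,\qquad W=W(\theta)=\{i\in[k]:\tilde\xi_i+w_i<0\}.
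\]
Let $\mathcal N$ consist of the classifiers $\theta'\in\Theta$ that agree with $\theta$ at every
$x_i$ with $i\in[k]\setminus(W\cup U)$ and satisfy
\[
\sum_{i\in U}(s_iw_i+\tilde\xi_i)\,\I\{\theta'(x_i)\ne\theta(x_i)\}\le g .
\]
Let $D=\{x:\theta'(x)\ne\theta(x)\text{ for some }\theta'\in\mathcal N\}$, and let $A$ be the event
that $x_i\notin D$ for all $i\in W\setminus U$. None of these objects involves the labels.

By symmetry of the $\xi_i$, the variables $(\tilde\xi_i,w_i)_{i\le k}$ are independent of
$x_1,\dots,x_k$. Condition on these variables, which determine $W$, and on the $x_i$ with
$i\notin W\setminus U$. This fixes $D$ and leaves the other covariates iid from $\mu$. The
conditional probability of $A$ is therefore $(1-\mu(D))^{|W\setminus U|}$, and so
\[
\E\bigl[\I_A\exp\{\mu(D)\,|W\setminus U|\}\bigr]\le1 .
\]
Give each triple the weight $N^{-1}(2k)^{-|U|}$. These weights sum to at most $(1+1/k)^k\le e$.
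Consequently,
\begin{equation}\label{eq:union}
\E\sum_{(\theta,U,\bm s)}\I_A\exp\bigl\{\mu(D)\,|W\setminus U|-H-|U|\log(2k)\bigr\}\le e .
\end{equation}

Now consider the random triple $\theta=\hat\theta_t$, $U=U_g$ and $s_i=y_i\hat\theta_t(x_i)$. For this
triple, $\theta(x_i)v_i=s_iw_i+\tilde\xi_i$ on $U$, while $\theta(x_i)v_i\le w_i+\tilde\xi_i<0$ on $W$.
We check that
\begin{equation}\label{eq:near}
\mathcal N=\{\theta':L_t(\theta')-L_t(\hat\theta_t)\le g\}.
\end{equation}
A member of the right side agrees with $\hat\theta_t$ at every $x_i$ with $i\notin U_g$, by the
definition of $U_g$. It thus belongs to $\mathcal N$ by \eqref{eq:flip}. Conversely, let
$\theta'\in\mathcal N$. In \eqref{eq:flip}, the indices in $U$ contribute at most $g$, those in
$W\setminus U$ contribute at most $0$, and the others contribute nothing. This proves \eqref{eq:near}.

It follows that $D=\{x:\Delta(x)\le g\}$ and that $A$ holds for this triple. Keep only its term in
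\eqref{eq:union} and apply Jensen's inequality:
\begin{equation}\label{eq:test}
\E\bigl[\mu(D)\,|W\setminus U_g|\bigr]\le1+H+\log(2k)\,\E|U_g| .
\end{equation}

It remains to show that $W$ is large. For fixed $\theta$, the count $|W(\theta)|$ is
$\mathrm{Bin}(k,1/4)$, because $\P(\xi_i<-w_i)=\frac12\E e^{-w_i}=\frac14$. Hence
$\E e^{k/8-|W(\theta)|}\le e^{k/8-(1-1/e)k/4}\le1$, which implies
$\E\max_\theta(k/8-|W(\theta)|)_+\le\log(N+1)$. Combining this with \eqref{eq:test} and
\[
\frac k8\,\mu(D)\le\mu(D)\,|W\setminus U_g|+|U_g|+\Bigl(\frac k8-|W|\Bigr)_+
\]
proves \eqref{eq:new}.

\paragraph{Step 4: conclusion.}
The covariate $x_t$ is independent of the function $\Delta_t$, and
$\varphi(\Delta)=\int_0^\infty(1+g)e^{-g}\,\I\{\Delta\le g\}\,dg$. Integrating \eqref{eq:new} and using
\eqref{eq:old},
\[
\E\varphi(\Delta_t(x_t))\le\frac Ck\Bigl(H+\log n\sum_{i=1}^k\E\varphi(\Delta_t(x_i))\Bigr)
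\le C\log^2n\,\Bigl(\sqrt{\frac Hk}+\frac Hk\Bigr).
\]
As $\varphi\le2$, the term $H/k$ can be absorbed into $\sqrt{H/k}$, and $t=1$ contributes at most $2$.
Thus
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^n\varphi(\Delta_t(x_t))\le C\sqrt{nH}\,\log^2n .
\end{equation}
Together with \eqref{eq:phi}, this proves the finite case.

For a VC class, the statistic $\sum_t\Ew\varphi(\Delta_t(x_t))$ lies in $[0,2n]$ and depends on $\Theta$
only through its restriction to the covariates. Apply Lemma \ref{lem:pool}, and then \eqref{eq:sum} given
the pool, with $H\le Cd\log n$. Inequality \eqref{eq:phi} for the original sequence completes the
proof. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
We first show that predictable functions that are small on the past are, on average, small on the next
observation. The proof combines a norm comparison of the kind used by \citet{srebro} and \citet{block24}
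with the potential argument of \citet{xie}.

\begin{lem}\label{lem:transfer}
Assume smoothness. Let $\mathcal G$ be a family of at most $M\ge2$ functions with values in $[-1,1]$.
Suppose that $g_t\in\operatorname{conv}(\mathcal G)$ is determined by $z_1,\dots,z_{t-1}$ and satisfies
$\sum_{i<t}g_t(z_i)^2\le a$ for a constant $a$. Then
\[
\E\sum_{t=1}^n|g_t(z_t)|\le C\sqrt{\frac{n\log n}\sigma\bigl(a+\log M\log^2n\bigr)} .
\]
\end{lem}
\begin{proof}
Let $\nu_t$ be the conditional law of $z_t$, with density $p_t\le1/\sigma$. Fix $t$ and a level $v=2^{-j}$
with $1\le j\le\lceil\log_2n\rceil$. Let $k=\lceil32v^{-2}\log(8n)\rceil$. Let $\mathcal E_v$ consist of the
sets $\{|\tilde g|>3v/4\}$, where $\tilde g$ is an average of $k$ members of $\mathcal G$. Put
\[
Z_v=\max_{E\in\mathcal E_v}\sum_{i<t}\bigl\{\tfrac12\nu_i(E)-\I(z_i\in E)\bigr\}.
\]
For each $E$, the exponential of this sum is a supermartingale. Hence $\E Z_v\le k\log M$.

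Sample $k$ members of $\mathcal G$ from a mixture that represents $g_t$. By Hoeffding's inequality, their
average $\tilde g$ satisfies $|\tilde g(z)-g_t(z)|>v/4$ with probability at most $1/(4n)$ at each $z$. For
some $\tilde g$, this exceptional set therefore has mass less than $1$ under
$\sum_{i<t}(\nu_i+\delta_{z_i})$. In particular, it contains no $z_i$ with $i<t$. It follows that
\[
\sum_{i<t}\nu_i(|g_t|>v)\le1+2\,\#\{i<t:|g_t(z_i)|>v/2\}+2Z_v .
\]
Over these levels, $g_t^2\le n^{-2}+4\sum_vv^2\I\{|g_t|>v\}$ and
$\sum_vv^2\I\{|g_t|>v/2\}\le6g_t^2$. Writing $P_t=\sum_{i<t}p_i$, we obtain
\begin{equation}\label{eq:norm}
\E\int g_t^2P_t\,d\mu\le C\bigl(a+\log M\log^2n\bigr).
\end{equation}

At every point, $\sum_tp_t\I\{P_t<1/\sigma\}\le2/\sigma$ and
\[
\sum_t\frac{p_t^2}{P_t}\I\{P_t\ge1/\sigma\}
\le\frac2\sigma\sum_t\log\frac{P_{t+1}}{P_t}\,\I\{P_t\ge1/\sigma\}\le\frac{2\log n}\sigma .
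\]
The set $\{P_t<1/\sigma\}$ thus contributes at most $\min\{n,2/\sigma\}\le\sqrt{2n/\sigma}$ to
$\sum_t\int|g_t|p_t\,d\mu$. On its complement, apply Cauchy--Schwarz and \eqref{eq:norm}.
\end{proof}

\paragraph{Step 1: comparison with a weighted Gibbs posterior.}
Let $\Theta_0$ be the set of $N$ centers and $H=\log N$. Let $\bar\theta_t\in\Theta_0$ be a center whose loss
is within $1/n$ of that of $\hat\theta_t$. For the analysis only, define
\[
\Psi_t=-2\log\sum_{\theta\in\Theta_0}e^{-L_t(\theta)/2},\qquad
q_t(\theta)\propto e^{-L_t(\theta)/2}\quad(\theta\in\Theta_0),
\]
and write $q_tu$ for the mean of $u$ under $q_t$. Put
\[
D_t(z)=\Ew\bigl[\ell(\bar\theta_t;z)-q_t\ell(\cdot;z)\bigr],\qquad
V_t(z)=\Ew\Var_{q_t}\ell(\cdot;z).
\]
Increasing one weight by $s\ge0$ changes every probability under $q_t$, and hence every variance, by a factor
between $e^{-s/2}$ and $e^{s/2}$. Taylor's formula in $w_t$ and the identity $\E(w_t-s)_+=e^{-s}$ give
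\[
\Ew(\Psi_{t+1}-\Psi_t)\ge\Ew q_t\ell_t-\frac12\int_0^\infty e^{-s}e^{s/2}ds\;V_t(z_t)
=\Ew q_t\ell_t-V_t(z_t).
\]
Since $\Psi_1=-2H$ and $\Ew\Psi_{n+1}\le\inf\sum_t\ell_t+1$, we conclude that
\begin{equation}\label{eq:soft}
R_n\le2+2H+\sum_{t=1}^n(D_t+V_t)(z_t).
\end{equation}

\paragraph{Step 2: both errors are small on the past.}
Fix the data. Let $\vartheta$ be any random element of $\Theta_0$, coupled arbitrarily with the weights, and
put $c_i=\E[(1-w_i)\ell_i(\vartheta)]$ for $i<t$. We have $|c_i|\le1$ and $\E e^{s(1-w_i)}\le e^{s^2}$ for
$|s|\le1/2$. Therefore
\[
\tfrac12\|\bm c\|^2\le\Ew\max_{\theta\in\Theta_0}\sum_{i<t}\tfrac12c_i(1-w_i)\ell_i(\theta)
\le H+\tfrac14\|\bm c\|^2,
\]
so $\|\bm c\|^2\le4H$. Let $\bm c$ and $\bm c'$ be these vectors for $\vartheta=\bar\theta_t$ and for
$\vartheta\sim q_t$, respectively.

We use the identity $\E(w-1)f(w)=\E wf'(w)$, valid for Lipschitz $f$ and $w\sim\mathrm{Exp}(1)$. It gives
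$c_i'=\frac12\Ew[w_i\Var_{q_t}(\ell_i)]$. Let $k_i$ be the value of $\Ew\Var_{q_t}(\ell_i)$ when $w_i$ is set
to $0$. By the variance comparison in Step 1,
\[
V_t(z_i)\le2k_i,\qquad c_i'\ge\frac{k_i}2\int_0^\infty se^{-3s/2}ds=\frac{2k_i}9 .
\]
Hence $\sum_{i<t}V_t(z_i)^2\le81\|\bm c'\|^2\le CH$.

Next, let $\Gamma=\inf L_t-\Psi_t$. Then $-n^{-1}\sum_{i<t}w_i\le\Gamma\le2H$, so $\Ew\Gamma^2\le4H^2+1$. The
function $\inf L_t$ is concave and Lipschitz in $\bm w$, with supergradient $(\ell_i(\hat\theta_t))_{i<t}$.
Thus $\partial_i\Gamma=\ell_i(\hat\theta_t)-q_t\ell_i$ almost everywhere, and the same identity yields
\[
\bigl|D_t(z_i)-\Ew[(w_i-1)\Gamma]-c_i+c_i'\bigr|\le1/n .
\]
The variables $w_i-1$ are orthonormal, so Bessel's inequality gives $\sum_{i<t}D_t(z_i)^2\le CH^2$.

\paragraph{Step 3: conclusion.}
The function $g_t=(D_t+V_t)/2$ is determined by the past. It lies in the convex hull of the at most $2N^2$
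functions
\[
\ell(\theta;\cdot)-\ell(\theta';\cdot),\qquad
\tfrac12\{\ell(\theta;\cdot)-\ell(\theta';\cdot)\}^2,\qquad\theta,\theta'\in\Theta_0 .
\]
Lemma \ref{lem:transfer} with $a=CH^2$, together with \eqref{eq:soft}, proves the first claim.

For a VC class, the claim is trivial if $\sigma<1/n$. Otherwise, apply Lemma \ref{lem:pool} to the statistic
$R_n\in[-n,n]$. Given the pool, the loss class is finite with $H\le Cd\log n$, and $\hat\theta_t$ still selects
a minimizer. The first claim, with $1/\sigma$ replaced by $\lceil2\sigma^{-1}\log n\rceil$, gives
$\E R_n\le Cd\sqrt{n/\sigma}\,\log^{5/2}n$. \qed

\end{document}
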